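# The Cost of Missing Data in Uniform Linear Arrays: A Threshold at $N^{2/3}$ Sources, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—A uniform linear array of $N$ elements receives $d$ uncorrelated point sources in white noise, and each entry is observed independently with a fixed probability $q\in(0,1)$. The loss with respect to complete data is studied in the worst case over all source directions and powers, with no assumption on separation or dynamic range. If $d=o(N^{2/3}/\ln N)$, the worst-case fraction of the optimum signal-to-interference-plus-noise ratio (SINR) that is retained on average tends to $q$. For the Kullback–Leibler divergence that governs source enumeration, it tends to $q^2$. If $d/N^{2/3}\to\infty$, both fractions tend to zero. For $d=N^a$ with $2/3<a<1$, both equal $\exp(-N^{3a-2+o(1)})$. In the first regime, the fraction $q-o(1)$ is attained adaptively from $K\gg d\ln N$ incomplete Gaussian snapshots, by an estimator that is not claimed to be computationally efficient. The key step is that, for $N$ at least a constant times $d$, adding one element increases the optimum SINR and every signal eigenvalue by a factor of only $1+O(d/N)$.

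## I. INTRODUCTION

An array that loses some of its measurements performs worse than a complete one, and a designer needs to know by how much. The question arises in several radar tasks.

- In interference cancellation, elements that fail or are switched off are unavailable for placing nulls.
- In source enumeration, erasures lower the weakest signal eigenvalue and can hide a source.
- In Doppler processing, discarded pulses have the same two effects on a uniformly sampled pulse train.

Aubry, De Maio, Marano, and Rosamilia [1] developed expectation–maximization covariance estimators for such problems. They measured the gap to the complete-data benchmark by simulation, on a uniform linear array (ULA) with independent random erasures. Part of this gap is due to estimation. The rest remains even with unlimited training, and it is the subject of this paper.

The natural guess is that keeping a fraction $q$ of the entries keeps a fraction $q$ of the SINR. This holds for the gain of a random array in white noise [2], and an analogous rule holds for unitarily invariant random compression [3]. Erasures are not unitarily invariant, however, and strong, closely spaced sources make the covariance matrix arbitrarily ill-conditioned.

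Known tools cover up to about $\sqrt N$ sources. The inequalities for exponential sums in [4]–[6] bound the energy share of one sample by $O(d^2/N)$. Matrix concentration [7], [8] then preserves the energy of every signal in the source subspace when $d=o(\sqrt{N/\ln N})$. This route cannot go much further. Polynomials of degree $d\gg\sqrt N$ are limits of such signals, and they can have almost all their energy on the end elements [9], [10]. Likewise, extrapolating by $\Delta$ elements can cost a factor exponential in $d\sqrt{\Delta/N}$ [11]. Sharp results on Vandermonde singular values [12], [13] concern complete arrays and prescribed cluster geometries. The finite-training limits in [14] concern complete data at regular scenes.

It is shown here that the guess remains a valid guarantee well beyond $\sqrt N$, and that it fails long before the sources exhaust the degrees of freedom. For uncorrelated sources in white noise, the worst-case transition lies between $N^{2/3}/\ln N$ and $N^{2/3}$. The exponent has a simple origin. Up to logarithms, random erasures act like a power loss $q$ combined with the removal of $d^2/N$ elements from each end. Each removed element costs a factor of at most $1+O(d/N)$. The product of the two quantities is $d^3/N^2$.

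The paper is organized as follows. Section II defines the model and the figures of merit. Section III bounds the loss for every scene and applies the bound to adaptive beamforming and to the detection of the number of sources. Section IV shows that the exponent is sharp, and Section V concludes. The longer proofs are in the Appendix.

### A. Notation

Vectors and matrices are in boldface, $(\cdot)^\dagger$ is the conjugate transpose, and $j=\sqrt{-1}$. The set $\{0,\dots,n-1\}$ is denoted by $[n]$, and $\|f\|_\Omega^2=\sum_{k\in\Omega}|f(k)|^2$. The unit circle is $\mathbb T$, with normalized Lebesgue measure $m$, and $H^2$ is its Hardy space. For a rational function $F$, $F^\#(z)=\overline{F(1/\bar z)}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

## II. PROBLEM FORMULATION

Let $\mathbf v(z)=[1,z,\dots,z^{N-1}]^{\mathrm T}$, $z\in\mathbb T$, be the steering vector of a ULA with $N\ge2$ elements. A *scene* with $d$ sources, $1\le d<N$, consists of distinct points $z_1,\dots,z_d\in\mathbb T$ and powers $\gamma_1,\dots,\gamma_d>0$. With unit noise power, a complete snapshot has the law $CN(\mathbf 0,\mathbf M)$, where

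$$\mathbf M=\mathbf I+\mathbf T,\qquad \mathbf T=\sum_{l=1}^d\gamma_l\,\mathbf v(z_l)\mathbf v(z_l)^\dagger. \tag{1}$$

Only the entries in a random set $S\subseteq[N]$ are observed. Each index belongs to $S$ independently with probability $q\in(0,1)$. The set is independent of the data and is drawn afresh for each snapshot. A subscript $\Omega$ denotes restriction to the elements in $\Omega$. Three figures of merit are considered.

1) *Optimum SINR.* For a unit-power signal in the look direction $z_0\in\mathbb T$, the best filter supported on $\Omega$ achieves

$$\mathrm{SINR}(\Omega)=\mathbf v_\Omega(z_0)^\dagger\mathbf M_\Omega^{-1}\mathbf v_\Omega(z_0).$$

2) *Signal eigenvalues.* $\lambda_k(\Omega)$ is the $k$-th largest eigenvalue of $\mathbf T_\Omega$, taken as zero if $k>|\Omega|$.

3) *Enumeration divergence.* Let $\mathcal C_{d-1}$ be the set of matrices $\sigma^2\mathbf I+\mathbf R$ with $\sigma^2>0$, $\mathbf R\succeq\mathbf 0$, and $\operatorname{Rank}(\mathbf R)\le d-1$. Define

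$$D_q=\inf_{\mathbf M'\in\mathcal C_{d-1}}\mathbb E\big[\mathrm{KL}\big(CN(\mathbf 0,\mathbf M_S)\,\|\,CN(\mathbf 0,\mathbf M'_S)\big)\big].$$

This is the expected log-likelihood advantage per snapshot of the true order over the order $d-1$, on which the order selection rules of [1] rely. Its complete-data value is $D_1$.

The worst-case retained fractions are

$$\varrho_B(N,d)=\inf\frac{\mathbb E[\mathrm{SINR}(S)]}{\mathrm{SINR}([N])},\qquad \varrho_D(N,d)=\inf\frac{D_q}{D_1},$$

where the infima run over all scenes with at most $d$ sources and all look directions.

## III. LOSS BOUNDS FOR ARBITRARY SCENES

This section compares the incomplete array with a slightly shorter complete array, and the latter with the full array.

### A. Main Bound

The first proposition quantifies the value of one end element.

**Proposition 1.** *For every scene with $d$ sources, every $z_0$, every $k\le d$, and every array length $n\ge Cd$,*

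$$\mathrm{SINR}([n+1])\le\Big(1+\frac{Cd}{n}\Big)\mathrm{SINR}([n]),\qquad \lambda_k([n+1])\le\Big(1+\frac{Cd}{n}\Big)\lambda_k([n]).$$

*Proof:* See Appendix B. ∎

The second shows that the observed entries control the interior of the array.

**Proposition 2.** *There is an absolute constant $C_1$ with the following property. Let $0<\varepsilon<q/2$, and let $E$ be spanned by at most $d+1$ sequences $k\mapsto z^k$ with $z\in\mathbb T$. Put*

$$\Delta=C_1\Big(1+\frac{d^2\ln^2N}{\varepsilon^4N}\Big)\ln N,\qquad I=\{k\in\mathbb Z:\ \Delta\le k\le N-1-\Delta\}.$$

*If $\Delta\le N/4$, then with probability at least $1-N^{-10}$,*

$$\|f\|_S^2\ge(q-2\varepsilon)\|f\|_I^2\quad\text{for all } f\in E. \tag{2}$$

*Proof:* See Appendix E. ∎

Together they give the main bound.

**Theorem 1.** *For each $q\in(0,1)$ there are $c,C>0$, depending only on $q$, with the following property. Let $1\le d\le cN/(\ln N)^{3/2}$, and put*

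$$\Theta=\frac{(d\ln N)^3}{N^2},\qquad \kappa=q\exp\big(-C(\Theta^{1/5}+\Theta)\big).$$

*For every scene with $d$ sources and every $z_0$, with probability at least $1-N^{-10}$,*

$$\mathrm{SINR}(S)\ge\kappa\,\mathrm{SINR}([N]),\qquad \lambda_k(S)\ge\kappa\,\lambda_k([N]),\quad k=1,\dots,d.$$

*Proof:* Constants in this proof may depend on $q$. Take $\varepsilon=\frac q4\min(1,\Theta^{1/5})$. Since $\Theta/d\le c^2$, the quantity

$$\frac\Delta N\le C\Big(\frac{\ln N}{N}+\frac\Theta d+\Big(\frac\Theta d\Big)^{1/5}\Big)$$

is at most $1/4$ when $c$ is small. Apply Proposition 2 to $z_0,z_1,\dots,z_d$.

Let $\mathbf V$ have the columns $\sqrt{\gamma_l}\,\mathbf v(z_l)$. Then

$$\mathrm{SINR}(\Omega)=\min_{\mathbf b}\ \|\mathbf v(z_0)-\mathbf V\mathbf b\|_\Omega^2+\|\mathbf b\|^2,$$

and $\lambda_k(\Omega)$ is the $k$-th eigenvalue of $\mathbf V_\Omega^\dagger\mathbf V_\Omega$. By (2), each of these quantities at $S$ is at least $q-2\varepsilon$ times its value at $I$.

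Both are invariant under translations of $\Omega$. Proposition 1, applied $N-|I|\le 2\Delta+2$ times, therefore shows that the value at $I$ is at least $\exp(-Cd\Delta/N)$ times the value at $[N]$. Finally,

$$\frac{d\Delta}{N}\le C\Big(\Big(\frac{\Theta}{N}\Big)^{1/3}+\frac{\Theta}{\varepsilon^4}\Big)\le C(\Theta^{1/5}+\Theta),\qquad q-2\varepsilon\ge q\,e^{-\Theta^{1/5}}.\qquad ∎$$

**Remark 1.** Proposition 1 has no counterpart for individual signals, whose energy can increase by a relative amount of order $d^2/n$ or more in one step. Its proof shows that the reflection coefficient of order $n$ of $d$ sinusoids in white noise has modulus at most $\pi d/n$. Decay of order $1/n$ for a fixed scene is known [15]. The uniformity in directions and powers is what is needed here.

**Remark 2.** The numbers $\lambda_k(S)$ are the squared singular values of a randomly subsampled Vandermonde matrix with arbitrary nodes on $\mathbb T$ and arbitrary column scaling. Theorem 1 thus transfers complete-data lower bounds, such as those in [12], [13], to missing data.

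### B. Adaptive Beamforming

Theorem 1 concerns filters that know $\mathbf M$. Suppose instead that only $K$ independent incomplete training snapshots $(S_i,\mathbf y_i)$ and an upper bound $d$ on the number of sources are available. Let $\vartheta$ range over all choices of $d$ points of $\mathbb T$ and $d$ nonnegative powers, and let $\mathbf M(\vartheta)$ be given by (1). Define the Capon weights

$$\mathbf w_S(\vartheta)=\frac{\mathbf M_S(\vartheta)^{-1}\mathbf v_S(z_0)}{\mathbf v_S(z_0)^\dagger\mathbf M_S(\vartheta)^{-1}\mathbf v_S(z_0)}.$$

In the spirit of tournament estimators [16], two candidates are compared through their outputs:

$$Z_K(\vartheta,\vartheta')=\frac1K\sum_{i=1}^K\operatorname{sgn}\big(|\mathbf w_{S_i}(\vartheta)^\dagger\mathbf y_i|-|\mathbf w_{S_i}(\vartheta')^\dagger\mathbf y_i|\big).$$

Empty snapshots contribute zero. The covariance estimate is $\mathbf M(\hat\vartheta)$, where $\hat\vartheta$ minimizes $\max_{\vartheta'}Z_K(\vartheta,\vartheta')$. For a new independent set $S$, let $\rho$ be the SINR of $\mathbf w_S(\hat\vartheta)$ divided by $\mathrm{SINR}(S)$, with $\rho=1$ if $S$ is empty.

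**Proposition 3.** *For every scene with at most $d$ sources and every $z_0$,*

$$\mathbb E\big[\sqrt{1-\rho}\,\big]\le C\sqrt{d\ln N/K}.$$

*Consequently, if $q$ is fixed, $N\to\infty$, $d=o(N^{2/3}/\ln N)$, and $K/(d\ln N)\to\infty$, the adaptive filter achieves at least $(q-o(1))\,\mathrm{SINR}([N])$ with probability $1-o(1)$, uniformly over scenes.*

*Proof:* See Appendix F. ∎

### C. Detection of Number of Sources

The eigenvalue bound controls the enumeration divergence.

**Proposition 4.** *For fixed $q$, under the assumptions of Theorem 1, $D_q\ge(1-o(1))\,\kappa^2D_1$ as $N\to\infty$, uniformly over scenes.*

*Proof:* For a fixed set $\Omega$ with $|\Omega|>d$, the minimum divergence over $\mathcal C_{d-1}$ is the classical statistic [17]. It equals $n$ times the logarithm of the ratio between the arithmetic and geometric means of the $n=|\Omega|-d+1$ smallest eigenvalues of $\mathbf M_\Omega$. This is $\Phi_n(\lambda_d(\Omega))$, where

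$$\Phi_n(\lambda)=n\ln\Big(1+\frac\lambda n\Big)-\ln(1+\lambda),\qquad \Phi_n'(\lambda)=\frac{(1-1/n)\lambda}{(1+\lambda/n)(1+\lambda)}.$$

Comparing derivatives gives $\Phi_{n'}(t\lambda)\ge t^2(1-1/n')\Phi_n(\lambda)$ whenever $0<t\le1$ and $n'\ge\max(tn,2)$.

With probability $1-o(1)$, the event of Theorem 1 holds and $|S|-d+1\ge(q-o(1))N$. On this event take $n=N-d+1$, $n'=|S|-d+1$, and $t=(1-o(1))\kappa$. The claim follows because the infimum of an expectation is at least the expectation of the infimum. ∎

## IV. WORST-CASE PERFORMANCE ANALYSIS

This section shows that the dependence on $d^3/N^2$ is unavoidable.

**Theorem 2.** *Let $q\in(0,1)$ and $0<b<(q^{-2}-1)/3$. There are $c,C>0$, depending only on $q$ and $b$, such that the following holds for $2\le d\le cN$. Each of the ratios*

$$\frac{\mathbb E[\mathrm{SINR}(S)]}{\mathrm{SINR}([N])},\qquad \frac{\mathbb E[\lambda_d(S)]}{\lambda_d([N])},\qquad \frac{D_q}{D_1}$$

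*is at most $C\exp(-b\,d^3/N^2)$ for some scene with $d$ sources and, in the first case, some $z_0$.*

*Proof:* See Appendix G. ∎

The first bound applies to every linear filter on the observed entries, whatever the amount of training. The scenes that are used consist of tightly clustered and very strong sources, so Theorem 2 does not describe typical scenes.

**Corollary 1.** *Fix $q\in(0,1)$ and let $N\to\infty$ with $1\le d<N$.*

- *If $d=o(N^{2/3}/\ln N)$, then $\varrho_B\to q$ and $\varrho_D\to q^2$.*
- *If $d/N^{2/3}\to\infty$, then $\varrho_B\to0$ and $\varrho_D\to0$.*
- *If $d=N^{a+o(1)}$ with $2/3<a<1$, then both $\varrho_B$ and $\varrho_D$ equal $\exp(-N^{3a-2+o(1)})$.*

*Proof:* The lower bounds follow from Theorem 1 and Proposition 4. The upper bounds in the last two items follow from Theorem 2 with $\min(d,\lfloor cN\rfloor)$ sources.

For the first item, take one source of power $\gamma\to0$. Then $\mathrm{SINR}(\Omega)\to|\Omega|$, so $\varrho_B\le q$. Moreover, $D_1\sim\gamma^2N(N-1)/2$, while the choice $\mathbf M'=(1+\gamma)\mathbf I$ gives $D_q\le(1+o(1))\gamma^2\,\mathbb E[|S|(|S|-1)]/2$. Hence $\varrho_D\le q^2$. ∎

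## V. CONCLUSION

The loss caused by independent random erasures has been studied for a ULA with uncorrelated point sources in white noise, uniformly over directions and powers. The main contributions are:

a) the exact limiting worst-case fractions, $q$ for beamforming and $q^2$ for source enumeration, when $d=o(N^{2/3}/\ln N)$;

b) the collapse of both fractions when $d\gg N^{2/3}$, with the sharp exponent $3a-2$ for $d=N^a$, $2/3<a<1$;

c) a scene-independent bound on the growth of the optimum SINR and of each signal eigenvalue with the aperture;

d) a structured covariance estimator that attains the beamforming guarantee in a) from $K\gg d\ln N$ incomplete snapshots.

The window between $N^{2/3}/\ln N$ and $N^{2/3}$ is not resolved. It also remains open whether a polynomial-time estimator has the guarantee of Proposition 3, and what the exponent is for planar arrays.

## APPENDIX

### A. Three Preliminary Lemmas

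Throughout, $\nu=\sum_l\gamma_l\delta_{z_l}$, and the points $z_l$ are called nodes.

**Lemma 1.** *Let $\Psi(z,\eta)$ be bounded and measurable on $\mathbb T^2$, with total variation in $z$ at most $V$ for every $\eta$. Then*

$$\Big|\int\Psi(z,z^n)\,dm(z)-\iint\Psi(z,\eta)\,dm(z)\,dm(\eta)\Big|\le\frac V{2n}.$$

*Proof:* The first integral equals $\int\frac1n\sum_{z^n=\eta}\Psi(z,\eta)\,dm(\eta)$. For each $\eta$ the points in the sum are equispaced, and Koksma's inequality [18] bounds the quadrature error by $V/(2n)$. ∎

**Lemma 2.** *Let $\mu=m+\sum_lg_l\delta_{z_l}$, with real $g_l$ of any sign. Let $X$ be a polynomial of degree less than $n$ with $\int X\bar\zeta^k\,d\mu(\zeta)=0$ for $1\le k<n$. Put $\beta=\int X\,d\mu$, $e_X=\int|X|^2d\mu$, $c_l=g_lX(z_l)$, and*

$$R(z)=\beta-\sum_l\frac{c_l}{1-z\bar z_l},\qquad Q(z)=\sum_l\frac{c_l\bar z_l^{\,n}}{1-z\bar z_l}.$$

*Then $X=R+z^nQ$, and*

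$$\int\frac{\zeta+z}{\zeta-z}|X(\zeta)|^2d\mu(\zeta)=2X(z)R^\#(z)-e_X,\qquad |z|<1. \tag{3}$$

*On $\mathbb T$, away from the nodes,*

$$|R|^2-|Q|^2=e_X. \tag{4}$$

*Proof:* For $0\le k<n$, the $k$-th coefficient of $X$ is $\beta1_{\{k=0\}}-\sum_lc_l\bar z_l^{\,k}$. Summing the geometric series gives $X=R+z^nQ$.

The function $\zeta(X(\zeta)-X(z))/(\zeta-z)$ is a combination of $\zeta,\dots,\zeta^{n-1}$, so it is orthogonal to $X$. Therefore

$$\int\frac{\zeta|X|^2}{\zeta-z}\,d\mu=X(z)\int\frac{\zeta\bar X}{\zeta-z}\,d\mu=X(z)\Big(\bar\beta+\sum_l\frac{\bar c_lz}{z_l-z}\Big)=X(z)R^\#(z),$$

which gives (3). Taking real parts on $\mathbb T$ gives $|X|^2=2\operatorname{Re}(X\bar R)-e_X$, that is, $|X-R|^2=|R|^2-e_X$. ∎

Let $\varphi_k$ be the orthonormal polynomials of $m+\nu$, let $\varphi_k^*=z^k\varphi_k^\#$, and let $\alpha_k$ be the reflection (Verblunsky) coefficients. The following standard facts are used [19]. The polynomial $\varphi_k^*$ has no zeros in the closed disc and is orthogonal to $z,\dots,z^k$. Moreover,

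$$\sqrt{1-|\alpha_k|^2}\,\varphi_{k+1}^*=\varphi_k^*-\alpha_kz\varphi_k. \tag{5}$$

**Lemma 3.** *For $n\ge1$, $|\alpha_{n-1}|\le\pi d/n$. In the unit disc,*

$$\varphi_{n-1}^*=A\,(B+z^ns),$$

*where $A$ and $s$ are analytic, $|A|\ge1$, $|s|\le1$, $\int|s|^2dm\le2\pi d/n$, and $B$ is a Blaschke product of degree at most $d$ with $B(0)\ne0$.*

*Proof:* Apply Lemma 2 to $\mu=m+\nu$ and $X=\varphi_{n-1}^*$. Then $e_X=1$ and $\beta=1/X(0)>0$. Put $A=R^\#$.

By (3), $\operatorname{Re}(2XA)\ge1$, so $A$ has no zeros in the disc. By (4), $|A|\ge1$ on $\mathbb T$, and the maximum principle for $1/A$ gives $|A|\ge1$ inside. Hence $B=R/A$ is a Blaschke product with $B(0)=X(0)^2$, and $s=Q/A$ is analytic and bounded by one. Both have degree at most $d$. Taking the inner product of (5), for $k=n-1$, with $z^n$ gives

$$\alpha_{n-1}=\beta^{-1}\int X\bar\zeta^n\,d\mu=s(0).$$

For $\eta\in\mathbb T$, consider

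$$b_\eta=\frac{\eta R^\#+Q^\#}{R+\eta Q}.$$

This is a rational function of $z$ of degree at most $d$, unimodular on $\mathbb T$. Substituting $\eta=z^n$ gives $z\varphi_{n-1}/\varphi_{n-1}^*$, which is analytic in the closed disc and vanishes at $0$. On the other hand, $|Q|<|R|$ on $\mathbb T$ away from the nodes, so the average of $b_\eta$ over $\eta$ is $\bar Q/R=\bar s$.

By Spijker's lemma [20], a rational function of degree $r$ bounded by one on $\mathbb T$ has variation at most $2\pi r$ there. Lemma 1 applied to $b_\eta$ gives $|s(0)|\le\pi d/n$. Applied to $b_\eta s$, it gives $\int|s|^2dm\le2\pi d/n$. ∎

### B. Proof of Proposition 1

*1) The SINR.* The polynomial $P(z)=\mathbf w^\dagger\mathbf v(z)$ satisfies $\mathbf w^\dagger\mathbf M\mathbf w=\int|P|^2d(m+\nu)$. Hence

$$\mathrm{SINR}([n])=\sum_{k<n}|\varphi_k(z_0)|^2.$$

Let $n\ge4\pi d$ and $n/2\le k<n$. By (5) and Lemma 3,

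$$|\varphi_{k+1}(z_0)|^2\le\frac{1+|\alpha_k|}{1-|\alpha_k|}|\varphi_k(z_0)|^2\le e^{6\pi d/n}|\varphi_k(z_0)|^2.$$

Each of the last $\lfloor n/(2d)\rfloor$ terms of the sum is therefore at least $e^{-3\pi}|\varphi_n(z_0)|^2$. This gives $|\varphi_n(z_0)|^2\le(Cd/n)\,\mathrm{SINR}([n])$, as required.

*2) An inequality for signed weights.* Let $\lambda>0$, and let $X$ satisfy the assumptions of Lemma 2 for $\mu=m-\nu/\lambda$. Suppose that $\int|X|^2dm=1$ and $\lambda^{-1}\int|X|^2d\nu=1+\delta$, with $\delta>0$. It is claimed that

$$\delta\le Cd/n\qquad\text{for } n\ge Cd. \tag{6}$$

Let $F_0$ and $F_1$ be the integrals of $\frac{\zeta+z}{\zeta-z}|X|^2$ against $m$ and $\nu/\lambda$, respectively. Both are rational and have positive real part in the disc. Thus $W=F_0/F_1$ omits $(-\infty,0]$ there, and $W(0)=1/(1+\delta)$. Define

$$h(w)=\operatorname{Re}\frac{\sqrt w-1}{\sqrt w+1}=\frac{|w|-1}{|\sqrt w+1|^2}.$$

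This function is harmonic off $(-\infty,0]$, extends continuously to the Riemann sphere, and satisfies $|h|\le1$. By the mean value property,

$$\int h(W)\,dm=-\frac{\sqrt{1+\delta}-1}{\sqrt{1+\delta}+1}. \tag{7}$$

Here $e_X=-\delta$. By (3), $W$ is obtained by setting $\eta=z^n$ in

$$W_\eta=\frac{F_1+\delta+2R^\#(R+\eta Q)}{F_1}.$$

For all but finitely many $z\in\mathbb T$, $F_1(z)$ is purely imaginary and nonzero. By (4), for $|\eta|\le1$ the real part of the numerator is

$$|R|^2+|Q|^2+2\operatorname{Re}(\eta\bar RQ)\ge(|Q|-|R|)^2>0.$$

So $W_\eta(z)$ is never real, and $h(W_\eta(z))$ is harmonic in $\eta$. Its average over $\eta\in\mathbb T$ is $h(W_0(z))$. This is nonnegative, because $W_0-1$ is purely imaginary.

It remains to bound the variation of $h(W_\eta)$ in $z$. The function $W_\eta$ is rational of degree at most $3d$, and may be assumed nonconstant. For $|t|<1$, the equation $h(w)=t$ implies

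$$\big[(1-t)|w|-(1+t)\big]^2-2t^2(|w|+\operatorname{Re}w)=0.$$

Multiplying by the same expression with $-|w|$ in place of $|w|$ gives a polynomial of degree four in $(\operatorname{Re}w,\operatorname{Im}w)$. For each $w\ne1$ it is a nonzero polynomial in $t$, as its values at $t=0$ and $t=1$ show. Hence, for all but finitely many $t$, substituting $w=W_\eta(z)$ gives a nontrivial trigonometric equation of degree $O(d)$.

The continuous function $h(W_\eta)$ therefore takes almost every value $O(d)$ times, so its variation is at most $Cd$. Lemma 1 gives $\int h(W)\,dm\ge-Cd/n$. Together with (7), this proves (6).

*3) The eigenvalues.* Write $\lambda_i=\lambda_i([n])$ and $\lambda_i'=\lambda_i([n-1])$, which interlace. Suppose that $\ell=\lambda_k-\lambda_k'>0$, and let $\lambda=(\lambda_k+\lambda'_k)/2$. With $\mathbf e_0$ the first coordinate vector, put

$$\mathbf x=(\mathbf T_{[n]}-\lambda\mathbf I)^{-1}\mathbf e_0,\qquad g(\lambda)=\mathbf e_0^\dagger\mathbf x=\frac{\det(\mathbf T_{[n-1]}-\lambda\mathbf I)}{\det(\mathbf T_{[n]}-\lambda\mathbf I)}.$$

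Both matrices in the ratio have $n-k$ negative eigenvalues, so $g(\lambda)>0$. Also $g'(\lambda)=\|\mathbf x\|^2$, and

$$\frac{g'(\lambda)}{g(\lambda)}=\sum_{i<n}\Big(\frac1{\lambda_i-\lambda}-\frac1{\lambda_i'-\lambda}\Big)+\frac1{\lambda_n-\lambda}\le\frac4\ell,$$

since all terms except $i=k$ are nonpositive.

The polynomial $X(z)=\mathbf x^\dagger\mathbf v(z)/\|\mathbf x\|$ satisfies the assumptions of part 2, with $\delta=g/(\lambda g')\ge\ell/(4\lambda)$. By (6), $\ell\le C\lambda_kd/n$, which proves the second inequality. ∎

### C. A Pointwise Bound

The next lemma is an auxiliary estimate. The upper bounds in [4]–[6], of order $d^2/n$ and $d/y$, are not sufficient here, so a proof is included. A lower bound of the same shape, in the continuous setting, is in [5, Theorem 7.2].

**Lemma 4.** *If $f(k)=\sum_{l=1}^dc_lz_l^k$ with $z_l\in\mathbb T$, then for every $y\in[n]$,*

$$|f(y)|^2\le\frac{Cd}{\sqrt{(y+1)(n-y)}}\,\|f\|_{[n]}^2.$$

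*Proof:* By reflection, assume $2y<n$.

*1) Reduction to a Blaschke product.* Write $\varphi_n^*=\sum_ka_kz^k$ and $\tau=1-\sum_{k\le y}|a_k|^2$. Since $\sum_k|a_k|^2\le1$, the Christoffel–Darboux formula [19, Theorem 2.2.7] gives

$$\mathbf M_{[n]}^{-1}(y,y)=\sum_{k\le y}\big(|a_k|^2-|a_{n-k}|^2\big)\ge1-2\tau.$$

As all powers tend to infinity, $\mathbf I-\mathbf M_{[n]}^{-1}$ tends to the projector onto the span of the steering vectors. It therefore suffices to prove $\tau\le Cd/\sqrt{(y+1)n}$ for all powers.

Let $r=1-1/(2y+2)$. Then

$$(1-e^{-1})\,\tau\le1-\int|\varphi_n^*(r\zeta)|^2dm(\zeta).$$

By Lemma 3, $|\varphi_n^*|\ge|B+z^{n+1}s|$. The Taylor coefficients of $B$ satisfy $\sum_kk|B_k|^2=\deg B\le d$. So the inner product of $B$ and $z^{n+1}s$ on the circle of radius $r$ has modulus at most $(\sum_{k>n}|B_k|^2)^{1/2}\|s\|_{L^2}\le Cd/n$. Hence

$$\tau\le C\int\big(1-|B(r\zeta)|^2\big)dm(\zeta)+\frac{Cd}n. \tag{8}$$

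*2) Location of the zeros.* Let $a$ be a zero of $B$ and $\delta=1-|a|$. Call the arc $\{\zeta\in\mathbb T:|\zeta-a/|a||\le\delta\}$ its shadow. It is claimed that, on every shadow,

$$|B'(\zeta)|=\sum_{B(a')=0}\frac{1-|a'|^2}{|\zeta-a'|^2}\ge cn. \tag{9}$$

The term $a'=a$ is at least $1/(4\delta)$, so $n\delta$ may be assumed large.

The function $H=(B+z^{n+1}s)/2$ has no zeros in the disc, is bounded by one, and satisfies $|H(a)|\le e^{-n\delta}$. The points $w=(1-t)\zeta$, $\delta/4\le t\le\delta/2$, lie at bounded hyperbolic distance from $a$. Harnack's inequality for $-\ln|H|$ gives

$$|B(w)|\le2|H(w)|+|w|^{n+1}\le3e^{-cn\delta}.$$

Each zero $a'$ contributes

$$\frac12\ln\Big(1+\frac{(1-|w|^2)(1-|a'|^2)}{|w-a'|^2}\Big)$$

to $-\ln|B(w)|$. The average of this contribution over $t$ is at most $C\delta(1-|a'|^2)/|\zeta-a'|^2$. Indeed, if $a'$ is at distance at least $\delta/8$ from the segment, then $|\zeta-a'|\le5|w-a'|$, and $\ln(1+u)\le u$ suffices. Otherwise $\delta/8\le1-|a'|\le|\zeta-a'|\le\delta$, and the average is bounded by a constant.

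Summing over the zeros gives $cn\delta-\ln3\le C\delta|B'(\zeta)|$, which proves (9).

*3) Integration.* Since $\int|B'|\,dm\le d$, the union of the shadows has measure at most $Cd/n$. Let $J_i$ be its components, and let $d_i$ count the zeros whose shadow lies in $J_i$. These zeros satisfy $1-|a|\le Cm(J_i)$. A single Blaschke factor $B_a$ satisfies $1-|B_a(w)|^2=(1-|a|^2)(1-|w|^2)/|1-\bar aw|^2$. Hence, outside the shadows,

$$1-|B(r\zeta)|^2\le\sum_i\min\Big(1,\frac{C(1-r)\,d_i\,m(J_i)}{\operatorname{dist}(\zeta,J_i)^2}\Big).$$

The integral of the right side is at most

$$C\sum_i\sqrt{(1-r)\,d_i\,m(J_i)}\le Cd\sqrt{(1-r)/n},$$

by the Cauchy–Schwarz inequality. Substitution in (8) completes the proof. ∎

### D. A Taper with Small Leverage Everywhere

Lemma 4 gives no information at the very ends of the array when $d>\sqrt N$. The next lemma handles the ends with a taper.

**Lemma 5.** *Let $L\ge1$ and $L\ln N\le N/4$. There are weights $0<\omega_k\le1$, $k\in[N]$, with $\omega_k\ge N^{-2}$ whenever $\min(k,N-1-k)\ge L\ln N$, such that every $f$ as in Lemma 4 satisfies*

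$$\omega_y|f(y)|^2\le\frac{Cd}{\sqrt{NL}}\sum_{k\in[N]}\omega_k|f(k)|^2,\qquad y\in[N].$$

*Proof:* The method is interpolation by the $\bar\partial$-equation with singular weights, as in [21]. Work on the cylinder $\zeta=t+j\theta$, $\theta\in\mathbb R/2\pi\mathbb Z$, and write $z_l=e^{j\theta_l}$.

Hörmander's theorem [22], transferred from $\mathbb C\setminus\{0\}$ by $z=e^\zeta$, is used in the following form. Let $\Psi$ be subharmonic with Laplacian $\nabla^2\Psi\ge\sigma$ in the sense of distributions, where $\sigma$ is positive and continuous. Then $\bar\partial u=G$ has a solution with

$$\int|u|^2e^{-\Psi}\le4\int|G|^2\sigma^{-1}e^{-\Psi}, \tag{10}$$

whenever the right side is finite.

*1) The weights.* Put $\delta=4/N$. Define $g$ on $[0,\infty)$ by $g(0)=0$ and

$$g'(t)=N-\frac1{t+\delta}-L\max\Big(0,\ln\frac{1+\delta}{t+\delta}\Big).$$

Let

$$\psi(t)=(N-1)t+g(|t|),\qquad W_k=\int_{\mathbb R}e^{2kt-\psi(t)}dt,\qquad \omega_k=\frac1{NW_k}.$$

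Since $g'$ increases to $N$, $W_k$ is finite exactly for the integers $k\in[N]$. The bound $g(t)\le Nt$ gives $W_k\ge1/N$. The bound $e^{-g(t)}\le(1+t/\delta)e^{-(N-L\ln N)t}$ gives $W_k\le2(1+N/4)\le N$ for the stated interior indices.

The Laplacian of $\psi$ has the area density

$$\frac1{(|t|+\delta)^2}+\frac{L}{|t|+\delta}1_{\{|t|<1\}},$$

together with the line density $2g'(0)\ge N$ on $\{t=0\}$.

*2) A local scale.* Let $\Lambda=c_1\sqrt{NL}$, where $c_1\le1/96$ is a small absolute constant. The lemma is trivial if $d>\Lambda/2$, so assume otherwise.

Let $\mathcal U$ be the union of all open arcs $J$ that contain more than $\Lambda|J|$ nodes. Every compact subset of $\mathcal U$ is covered by such arcs with overlap at most two, so $|\mathcal U|\le2d/\Lambda\le1$. Let $D(\theta)$ be the distance from $\theta$ to the complement of $\mathcal U$, and put $\rho_l=D(\theta_l)/4$. Then $\delta\le1/(4\Lambda)\le\rho_l\le1/8$.

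If $|\theta-\theta_l|\le2\rho_l$, then $2\rho_l\le D(\theta)\le6\rho_l$. The open arc with center $\theta$ and radius $2D(\theta)$ contains all such nodes and is not contained in $\mathcal U$. Therefore

$$\#\{l:|\theta-\theta_l|\le2\rho_l\}\le4\Lambda D(\theta). \tag{11}$$

*3) Singularities at the nodes.* Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Put $r_l=96\Lambda\rho_l/N\le\rho_l$ and

$$U_l(\zeta)=\chi\Big(\frac{|\zeta-j\theta_l|}{\rho_l}\Big)\ln\frac{t^2+(\theta-\theta_l)^2}{(|t|+r_l)^2+(\theta-\theta_l)^2}\le0.$$

On the annulus where the cutoff varies, the logarithm is $O(r_l/\rho_l)$ and its gradient is $O(r_l/\rho_l^2)$. So $\nabla^2U_l$ consists of a positive mass at $j\theta_l$, a line density at least $-4/r_l$ on $\{t=0\}$, and an area density at least $-Cr_l/\rho_l^3$. All three are supported in $|\zeta-j\theta_l|\le\rho_l$.

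By (11), the negative line densities add up to at most $N$. The negative area densities add up to at most $Cc_1^2L/D(\theta)$. On their support $|t|+\delta\le D(\theta)$, so this is at most $L/(|t|+\delta)$ when $c_1$ is small. Hence $\Psi=\psi+\sum_lU_l$ satisfies

$$\Psi\le\psi,\qquad \nabla^2\Psi\ge(|t|+\delta)^{-2}.$$

*4) Interpolation.* The Lipschitz function

$$\Xi=\max_l\chi\Big(\frac{|\zeta-j\theta_l|}{2\rho_l}\Big)$$

equals one on the supports of all $U_l$. It vanishes for $\theta\notin\mathcal U$, and $(|t|+\delta)|\nabla\Xi|\le C$ almost everywhere. By (10), the equation $\bar\partial u=e^{y\zeta}\bar\partial\Xi$ has a solution with

$$\int|u|^2e^{-\Psi}\le C|\mathcal U|W_y.$$

Near $j\theta_l$, $u$ is holomorphic and $e^{-\Psi}$ is at least a constant times $|\zeta-j\theta_l|^{-2}$. Thus $u(j\theta_l)=0$.

The function $H=\Xi e^{y\zeta}-u=\sum_kH_ke^{k\zeta}$ is holomorphic on the cylinder, satisfies $H(j\theta_l)=z_l^y$, and

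$$2\pi\sum_k|H_k|^2W_k=\int|H|^2e^{-\psi}\le C|\mathcal U|W_y.$$

In particular $H_k=0$ for $k\notin[N]$, and $f(y)=\sum_{k\in[N]}H_kf(k)$. The Cauchy–Schwarz inequality and $|\mathcal U|\le2d/\Lambda$ complete the proof. ∎

### E. Proof of Proposition 2

The matrix Bernstein inequality [7] has the following consequence. Suppose that vectors $\mathbf u_k$ of dimension at most $N$ satisfy $\sum_k\mathbf u_k\mathbf u_k^\dagger\preceq\mathbf I$ and $\|\mathbf u_k\|^2\le\xi$. Then

$$\mathbb P\Big(\Big\|\sum_k(1_{\{k\in S\}}-q)\mathbf u_k\mathbf u_k^\dagger\Big\|>\varepsilon\Big)\le2Ne^{-3\varepsilon^2/(8\xi)}. \tag{12}$$

Let $L=\lceil C_2d^2\ln^2N/(\varepsilon^4N)\rceil$, with $C_2$ a large absolute constant, and let $J=\lceil2\log_2N\rceil$. For $0\le i\le J$, define

$$I_i=\{k\in[N]:\min(k,N-1-k)\ge L\ln N+iL\}.$$

If $C_1$ is large compared with $C_2$, then $I\subseteq I_J$, $|I_J|\ge\max(N/3,d+1)$, and Lemma 5 applies.

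Apply (12) to the evaluation functionals on $E$ in two ways. First use the functionals $f\mapsto\sqrt{\omega_k}f(k)$ and the weighted norm of Lemma 5. Then, for each $i<J$, use the functionals $f\mapsto f(k)$, $k\in I_{i+1}$, and the norm $\|\cdot\|_{I_i}$. By Lemmas 5 and 4, in every case one can take

$$\xi=\frac{Cd}{\sqrt{NL}}\le\frac{C\varepsilon^2}{\sqrt{C_2}\,\ln N}.$$

So, with probability at least $1-N^{-10}$, all $f\in E$ satisfy

$$\|f\|_S^2\ge(q-\varepsilon)N^{-2}\|f\|_{I_0}^2, \tag{13}$$

$$\|f\|_S^2\ge q\|f\|_{I_{i+1}}^2-\varepsilon\|f\|_{I_i}^2,\qquad 0\le i<J. \tag{14}$$

Fix $f$. If $\|f\|_{I_i}^2\le2\|f\|_{I_{i+1}}^2$ for some $i<J$, then (14) gives (2). Otherwise $\|f\|_{I_0}^2\ge2^J\|f\|_{I_J}^2\ge N^2\|f\|_I^2$, and (13) gives (2). ∎

### F. Proof of Proposition 3

Let $\vartheta_0$ be the true scene and $Z=\mathbb E[Z_K]$. Fix $\vartheta$ and a nonempty set $S$. Write the output of $\mathbf w_S(\vartheta)$ as $x_1+x_2$, where $x_1$ is the output of $\mathbf w_S(\vartheta_0)$. Both filters are distortionless, so $x_1$ and $x_2$ are independent circular Gaussian variables. The variance of $x_2$ divided by that of $x_1$ is $t=1/\rho_S(\vartheta)-1$, where $\rho_S(\vartheta)$ is the SINR fraction of $\mathbf w_S(\vartheta)$.

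After normalization, the quadratic form $|x_1+x_2|^2-|x_1|^2$ has the eigenvalues $(t\pm\sqrt{t^2+4t})/2$. The mean of its sign is their sum divided by their difference, namely $\sqrt{t/(t+4)}$. Hence

$$Z(\vartheta,\vartheta_0)=-Z(\vartheta_0,\vartheta)=\mathbb E_S\sqrt{\frac{1-\rho_S(\vartheta)}{1+3\rho_S(\vartheta)}}\ge\frac12\,\mathbb E_S\sqrt{1-\rho_S(\vartheta)}.$$

Put $\epsilon_K=\sup|Z_K-Z|$. By the definition of $\hat\vartheta$,

$$Z(\hat\vartheta,\vartheta_0)\le\max_{\vartheta'}Z_K(\vartheta_0,\vartheta')+\epsilon_K\le2\epsilon_K.$$

For fixed $(S,\mathbf y)$, clearing denominators turns the comparison of two outputs into one polynomial inequality of degree $O(N^2)$ in $6d$ real parameters. A class defined by one inequality of degree $r$ in $p$ parameters has Vapnik–Chervonenkis dimension $O(p\ln(r+1))$ [23], which here is $O(d\ln N)$. The standard uniform deviation bound for such classes [16] gives $\mathbb E[\epsilon_K]\le C\sqrt{d\ln N/K}$.

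This proves the first claim. The second follows from Markov's inequality and Theorem 1. ∎

### G. Proof of Theorem 2

Constants here may depend on $q$ and $b$. All three ratios are at most one, so assume $d^3\ge N^2$. The symbol $o(1)$ denotes quantities that tend to zero with $d/N$. Note that $d^2/N\ge N/d$ is then large.

Let $\mathcal H_d(\Omega)$ be the minimum of $\|p\|_\Omega^2$ over monic polynomials $p$ of degree $d$. The main step is the bound

$$\mathbb E[\mathcal H_d(S)]\le Ce^{-bd^3/N^2}\,\mathcal H_d([N]). \tag{15}$$

The test polynomial vanishes at all observed points near the ends, as suggested by the constrained equilibrium theory of [10].

*1) The complete array.* The norm of the discrete Chebyshev polynomial [24, Section 2.8] gives

$$\mathcal H_d([N])=\frac{N\prod_{i=1}^d(N^2-i^2)}{(2d+1)\binom{2d}{d}^2}\ge N\Big(\frac N4\Big)^{2d}\exp\Big(-(1+o(1))\frac{d^3}{3N^2}\Big). \tag{16}$$

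*2) The end points.* Fix a small $\varepsilon>0$, and put

$$a=\Big\lfloor\frac{(1-3\varepsilon)^2d^2}{4q^2N}\Big\rfloor,\qquad \ell=N-2a,\qquad x=\frac{N-1}2+\frac\ell4\Big(z+\frac1z\Big).$$

The $\ell$ central integers $x$ correspond to conjugate pairs of points $z\in\mathbb T$, all separated by angles of at least $2/\ell$. The $a$ integers at each end correspond to $z=\pm e^{-g_i}$, $1\le i\le a$, where

$$\cosh g_i=1+\frac{2i-1}\ell,\qquad g_i=(2+o(1))\sqrt{\frac{i-1/2}N}.$$

Consider the event that, at each end, the observed indices satisfy

$$\sum(i-\tfrac12)^{-1/2}\le(1+\varepsilon)\,2q\sqrt a,\qquad \sum(i-\tfrac12)^{1/2}\le(1+\varepsilon)\,\tfrac23qa^{3/2}.$$

In the first sum, bound the terms $i\le(\varepsilon q/4)^2a$ deterministically. Hoeffding's inequality then shows that the event fails with probability at most $4e^{-c'a}$, with $c'$ depending on $q$ and $\varepsilon$. For small $d/N$ this is at most $4e^{-bd^3/N^2}$. Since $\mathcal H_d(S)\le\mathcal H_d([N])$, it suffices to work on the event.

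Let $B$ be the Blaschke product whose zeros are the points $\pm e^{-g_i}$ of the observed end elements. On either half of $\mathbb T$, a zero on the same side contributes at most $\coth(g_i/2)$ to $|B'|$, and a zero on the opposite side at most one. Therefore

$$\max_{\mathbb T}|B'|\le(1+\varepsilon+o(1))\,2q\sqrt{Na}+a\le(1-\varepsilon)d, \tag{17}$$

$$-\ln|B(0)|\le(1+\varepsilon+o(1))\frac{8qa^{3/2}}{3\sqrt N}. \tag{18}$$

*3) A polynomial with these zeros.* Norms in this step are those of $L^2(m)$. Let $P_+$ and $P_-$ be the projections onto $H^2$ and its orthogonal complement $H^2_-$, and let $\Upsilon=z^{2d}\bar B^2$. It is claimed that

$$\|P_+(\Upsilon f)\|^2\ge\varepsilon\|f\|^2,\qquad f\in H^2. \tag{19}$$

Write $f=f_1+B^2f_2$, with $f_2\in H^2$ and $f_1\perp B^2H^2$. Then $f_1$ is rational, $u=\bar B^2f_1$ lies in $H^2_-$, and $P_-(\Upsilon f)=P_-(z^{2d}u)$. Differentiation along $\mathbb T$ and (17) give

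$$\sum_kk|\hat u(k)|^2=\sum_kk|\hat f_1(k)|^2-2\int|B'||f_1|^2dm\ge-2(1-\varepsilon)d\,\|f\|^2.$$

All frequencies of $u$ are negative. Its energy at frequencies $k<-2d$ is thus at most $(1-\varepsilon)\|f\|^2$, which proves (19).

The product $B^2$ has degree at most $4a$, so $\|P_+\bar\Upsilon\|^2\le2a/d$. For $w\in H^2_-$ and $f\in H^2$, (19) yields

$$|\langle1,w+\Upsilon f\rangle|\le\|P_+\bar\Upsilon\|\,\|f\|\le\sqrt{\frac{2a}{\varepsilon d}}\;\|w+\Upsilon f\|.$$

Let $G$ be the projection of the constant $1$ onto the orthogonal complement of $H^2_-+\Upsilon H^2$. Since $a/d=o(1)$, it follows that $G\in H^2$ and $G(0)=\|G\|^2\in[\frac12,1]$.

Put $F=BG$. The relation $G\perp\Upsilon H^2$ means that $z^{2d-1}\bar F\in BH^2$. Hence $F$ is a polynomial of degree less than $2d$, and it vanishes at the zeros of $B$ and at their reciprocals. Consequently,

$$p(x)=\Big(\frac\ell4\Big)^d\,\frac{z^{-d}F(z)+z^dF(1/z)}{F(0)}$$

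is a monic polynomial of degree $d$ in $x$ that vanishes at every observed end element.

The large sieve inequality [25] bounds the sum of $|F|^2$ over points of $\mathbb T$ with angular separation at least $2/\ell$ by $(2d+\pi\ell)\|F\|^2$. Therefore

$$\mathcal H_d(S)\le CN(\ell/4)^{2d}|B(0)|^{-2}.$$

Combining this with (16) and (18) gives

$$\ln\frac{\mathcal H_d(S)}{C\,\mathcal H_d([N])}\le-\frac{4ad}N+(1+\varepsilon+o(1))\frac{16qa^{3/2}}{3\sqrt N}+(1+o(1))\frac{d^3}{3N^2}.$$

The right side equals

$$-\Big(\frac{q^{-2}-1}3+O(\varepsilon)+o(1)\Big)\frac{d^3}{N^2}.$$

Choosing $\varepsilon$ and then $c$ small proves (15).

*4) The scenes.* Take $z_0=1$ and $z_l=e^{jl\delta}$, $1\le l\le d$. Let $\pi_d(\Omega)$ be the squared distance from $\mathbf v_\Omega(z_0)$ to the span of the $\mathbf v_\Omega(z_l)$.

Multiplying the $k$-th entry of the residual by $e^{-jkd\delta}$ turns it into a monic polynomial of degree $d$ in $e^{-jk\delta}$. Since $(e^{-jk\delta}-1)/(-j\delta)\to k$, it follows that $\delta^{-2d}\pi_d(\Omega)\to\mathcal H_d(\Omega)$ as $\delta\to0$. There are finitely many sets $\Omega$, so for small $\delta$,

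$$\mathbb E[\pi_d(S)]\le Ce^{-bd^3/N^2}\pi_d([N]). \tag{20}$$

Give all $d$ sources the power $\gamma$. As $\gamma\to\infty$, $\mathrm{SINR}(\Omega)\to\pi_d(\Omega)$. This proves the bound on the first ratio for a large finite $\gamma$.

For the other two ratios, place sources of power $\gamma$ at $z_1,\dots,z_{d-1}$, and one of power $\gamma_0=1/\pi_{d-1}([N])$ at $z_0$. The min–max principle gives $\lambda_d(S)\le\gamma_0\pi_{d-1}(S)$. As $\gamma\to\infty$, the matrix $(\mathbf V^\dagger\mathbf V)^{-1}$ tends to a matrix whose only nonzero entry is a diagonal one. Hence $\lambda_d([N])\to1$ and

$$D_1\to\Phi_{N-d+1}(1)\ge\Phi_2(1)>0.$$

Let $\mathbf M'\in\mathcal C_{d-1}$ be obtained by deleting the source at $z_0$. The divergence on $S$ equals $t-\ln(1+t)\le t$, where

$$t=\gamma_0\,\mathbf v_S(z_0)^\dagger(\mathbf M'_S)^{-1}\mathbf v_S(z_0)\longrightarrow\gamma_0\pi_{d-1}(S).$$

Both bounds now follow from (20), applied with $d-1$ and a slightly larger admissible $b$. ∎
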